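# The Gaps Between Different Counts of Linear Regions in ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear regions of a ReLU network has six inequivalent definitions, and the resulting counts form a chain of inequalities. We ask how far these inequalities can be reversed when nothing is known about the architecture or the input dimension, and we answer this for all fifteen pairs. Our main result is that a network with $K$ full-dimensional activation regions has at most $K^{\log_2 3}$ activation patterns, however degenerate its weights are. The exponent is optimal. In fixed input dimension $n$, the correct order is $K(\log K)^{\lfloor (n-1)/2\rfloor}$. In contrast, the four counts that depend only on the computed function can be exponentially far apart. The largest gap is $\Theta(2^K\sqrt K)$ for five of their six pairs, and its base is the golden ratio for the remaining pair.

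## 1 Introduction

A ReLU network computes a continuous piecewise linear (CPWL) function, and the number of its linear regions has long been used to compare architectures [14, 18]. Stargalla, Hertrich, and Reichman [19] observed that this phrase refers to six different quantities in the literature. These are the numbers $R_1,\dots,R_6$ of activation regions, proper activation regions, convex regions, open connected regions, closed connected regions, and affine regions. They showed that

$$R_6\le R_5\le R_4\le R_3\le R_2\le R_1 \tag{1}$$

and gave small examples in which each inequality is strict.

Strictness alone does not tell us how much is at stake in choosing a definition. For example, the upper bound of Serra et al. [18] concerns $R_2$, while their counting program computes $R_1$, which includes patterns that occur only on lower-dimensional sets [3, 19]. If such patterns could be exponentially more numerous than the others, the bound would say little about the computed number. This leads to our question: *if a network has at most $K$ regions under one definition, how many can it have under another?*

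### 1.1 Our Contributions

For $i<j$, let $G_{ij}(K)$ be the supremum of $R_i$ over all ReLU networks with $R_j\le K$. Depth, width, and input dimension are unrestricted. Put

$$M(K)=K\binom{K-1}{\lfloor (K-1)/2\rfloor}=\Theta(2^K\sqrt K),\qquad \varphi=\frac{1+\sqrt5}{2}.$$

| | $R_2\le K$ | $R_3\le K$ | $R_4\le K$ | $R_5\le K$ | $R_6\le K$ |
|---|---|---|---|---|---|
| $R_1$ | $\Theta(K^{\log_2 3})$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $R_2$ | | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $R_3$ | | | $\Theta(M(K))$ | $M(K)$ | $M(K)$ |
| $R_4$ | | | | $M(K)$ | $M(K)$ |
| $R_5$ | | | | | $\varphi^{K+O(\log K)}$ |

*Table 1: The functions $G_{ij}(K)$. The infinite entries follow by setting all output weights to zero. The other entries are proved below.*

**Activation regions in arbitrary dimension.** In Section 3, we prove that every ReLU network satisfies $R_1\le R_2^{\log_2 3}$, where $\log_2 3\approx1.585$. Equality is attained for every power of two. The bound holds for the total number of cells of the network's polyhedral complex. If the input may be restricted to an open convex domain, we find the exact maximum for every value of $R_2$.

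**Activation regions in fixed dimension.** In Section 4, we show that for fixed $n$ the worst-case ratio $R_1/R_2$ has order $(\log R_2)^{\lfloor (n-1)/2\rfloor}$. It is therefore bounded for one or two inputs and unbounded for three or more. The upper bound involves neither depth nor width.

**Regions of the computed function.** In Section 5, we determine the remaining entries. Replacing closed by open connected regions, or connected by convex regions, can already produce the largest gap possible between any two of $R_3,\dots,R_6$, up to a constant factor. The gap between closed connected and affine regions is exponentially smaller.

### 1.2 Related work

For $R_1$, the discussion following (1) in [19] records only the bound $2^s$ for $s$ neurons. Fukuda, Saito, and Tamura [6] proved that a hyperplane arrangement of rank $r$ has at most $2^r$ times as many faces as chambers. This gives $R_1\le R_2^2$ for one hidden layer. We know of no earlier dimension-free polynomial bound for arbitrary deep networks.

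The polyhedral complex of a network was studied by Grigsby and Lindsey [9] and by Masden [12]. Fan et al. [5] and Gaines and Bi [7] investigate the average number of facets of a region under assumptions on the network, such as generic weights. Lower-dimensional activation regions arise from degeneracy, so we cannot make that assumption, and we do not use their bounds.

For the remaining counts, He et al. [10] showed $R_3\le R_6!$; see also [4]. Zanotti [20] proved $R_4=O(R_6^{n+1})$ for fixed $n$, together with a nearly matching lower bound. In unrestricted dimension, his argument gives a partition into at most $R_62^{R_6-1}$ convex pieces. We refine it to the exact value and show which of the individual steps in (1) can be this large. Further ideas that we borrow are credited where they are used.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. A subset of $\mathbb R^n$ is *full-dimensional* if it has nonempty interior.

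**Networks and regions.** Consider a feedforward ReLU network computing $f:\mathbb R^n\to\mathbb R$. Number its hidden neurons $1,\dots,s$ layer by layer, and let $g_i:\mathbb R^n\to\mathbb R$ be the preactivation of neuron $i$. The *activation pattern* at $x$ is $\{i:g_i(x)>0\}$. Let $\ell_1,\dots,\ell_p$ be the distinct affine functions that agree with $f$ on some full-dimensional set, and let $Z_i=\{f=\ell_i\}$. The counts of [19] can be described as follows.

1. $R_1$ is the number of activation patterns.
2. $R_2$ is the number of patterns attained on a full-dimensional set.
3. $R_3$ is the least number of full-dimensional polyhedra in a polyhedral complex that covers $\mathbb R^n$ and on whose polyhedra $f$ is affine.
4. $R_4$ is the total number of connected components of the interiors $Z_i^\circ$.
5. $R_5$ is the total number of full-dimensional connected components of the sets $Z_i$.
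6. $R_6=p$.

Every CPWL function is computed by a ReLU network [1], so examples for $R_3,\dots,R_6$ can be given as functions.

**The upper bound theorem.** We use two standard consequences of McMullen's theorem [13]. A $D$-dimensional polytope with at most $m$ facets has at most $2\binom{m-\lfloor D/2\rfloor}{\lfloor D/2\rfloor}$ vertices. For fixed $D$, a polyhedron in $\mathbb R^D$ defined by $m$ inequalities has $O((m+1)^{\lfloor D/2\rfloor})$ faces.

**Cells and chambers.** Let $U$ be a nonempty, relatively open convex set, and let $g_1,\dots,g_s$ be continuous functions on $U$. The *sign vector* of $x$ is $\operatorname{sv}(x)=(\operatorname{sign}g_i(x))_{i\in[s]}$. A *cell* is a nonempty set consisting of all points with a given sign vector. For sign vectors, write $\alpha\preceq\beta$ if $\alpha_i\in\{0,\beta_i\}$ for all $i$.

We call the sequence *stepwise affine* if each $g_i$ is affine on every cell of $g_1,\dots,g_{i-1}$. The only cell of the empty sequence is $U$. The preactivations of a ReLU network are stepwise affine. We say that $g_i$ *cuts* a cell of $g_1,\dots,g_{i-1}$ if it takes both positive and negative values there. A *chamber* is a cell of dimension $\dim U$.

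The next lemma collects standard facts; compare [9]. We prove it to make clear that no genericity is needed.

**Lemma 2.1.** *The following hold for a stepwise affine sequence on $U$.*

*(a) Every cell $C$ is relatively open and convex, and its closure in $U$ is $\overline C=\{x:\operatorname{sv}(x)\preceq\operatorname{sv}(C)\}$.*

*(b) Two distinct chambers have opposite nonzero signs in some coordinate.*

*(c) If $U=\mathbb R^n$, then $\overline C$ is a polyhedron, and the cells in $\overline C$ are the relative interiors of its nonempty faces.*

*Proof.* For (a), we use induction on $s$. Let $C'\supseteq C$ be a cell of the first $s-1$ functions. By continuity, $g_s$ is affine on $\overline{C'}$. If $g_s$ does not cut $C'$, its sign is constant on $C'$, because $C'$ is relatively open. Then $C=C'$ and the claim follows. Otherwise, $C$ is the intersection of $C'$ with an open halfspace or a hyperplane. Its closure is then the intersection of $\overline{C'}$ with the corresponding closed halfspace or hyperplane.

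For (b), let $i$ be the first coordinate in which the chambers differ. Both lie in one cell of $g_1,\dots,g_{i-1}$, which is cut by $g_i$. The zero set of $g_i$ in this cell has lower dimension, so the two signs are $+$ and $-$.

For (c), the induction in (a) shows that $\overline C$ is a polyhedron. Each $g_i$ is affine on it and is either nonnegative or nonpositive there. By (a), $\overline C$ is a disjoint union of cells $D$, and each $\overline D$ is obtained from $\overline C$ by setting some of the $g_i$ to zero. Thus $\overline D$ is a face with relative interior $D$. ∎

Each activation region is a union of cells, and by (b) distinct chambers have distinct patterns. Hence

$$R_2=\#\text{chambers},\qquad R_1\le\#\text{cells}. \tag{2}$$

The inequality is an equality if the negative of each preactivation is also a preactivation.

## 3 Activation regions: arbitrary dimension

A general polyhedral complex can have exponentially more cells than chambers. For example, the complex of $\max(x_1,\dots,x_K)$ has $K$ chambers and $2^K-1$ cells. We show that this cannot happen for the complex of a ReLU network.

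Let $w(t)$ be the number of ones in the binary expansion of $t$, and define

$$P(k)=\sum_{t=0}^{k-1}2^{w(t)}.$$

This is the number of odd entries in the first $k$ rows of Pascal's triangle.

**Theorem 3.1.** *A stepwise affine sequence with $k$ chambers has at most $P(k)$ cells. In particular, every ReLU network satisfies*

$$R_1\le P(R_2)\le R_2^{\log_2 3}.$$

**Proof idea.** The first neuron divides the domain into two sides and a hyperplane. Since later neurons are continuous, every subdivision of the hyperplane must continue into both sides. The hyperplane therefore has no more chambers than the *smaller* side, which gives a recursion.

**Lemma 3.2.** *For integers $0\le a\le b$, we have $2P(a)+P(b)\le P(a+b)$. Moreover, $P(k)\le k^{\log_2 3}$.*

*Proof.* Separating even and odd values of $t$ gives

$$P(k)=2P(\lfloor k/2\rfloor)+P(\lceil k/2\rceil). \tag{3}$$

We prove the first claim by induction on $b$. It is an equality for $a=0$ and for $a=b$, so assume $0<a<b$.

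If $a$ and $b$ are not both odd, the pairs $(\lfloor a/2\rfloor,\lfloor b/2\rfloor)$ and $(\lceil a/2\rceil,\lceil b/2\rceil)$ have sums $\lfloor (a+b)/2\rfloor$ and $\lceil (a+b)/2\rceil$. Apply the induction hypothesis to both pairs and use (3).

If $a=2u+1$ and $b=2v+1$, then $u<v$, and

$$P(a+b)=3P(u+v+1)\ge 2\bigl(2P(u)+P(v+1)\bigr)+\bigl(2P(u+1)+P(v)\bigr)\ge 2P(a)+P(b).$$

For the second claim, let $\theta=\log_2 3$. The function $(1+t)^\theta-t^\theta$ is increasing and equals $2$ at $t=1$. Thus $2a^\theta+b^\theta\le(a+b)^\theta$ for $0\le a\le b$, and the claim follows from (3) by induction. ∎

*Proof of Theorem 3.1.* We use induction on $s$, for all domains $U$ simultaneously. For $s=0$, there is one cell and it is a chamber. If $g_1$ does not cut $U$, we delete $g_1$ without changing the cells.

Otherwise, the sign of $g_1$ splits $U$ into relatively open convex sets $U_+,U_0,U_-$. On each of them, $g_2,\dots,g_s$ is stepwise affine. Let $k_+,k_0,k_-$ be the respective numbers of chambers, where the chambers of $U_0$ have dimension $\dim U-1$. Then $k=k_++k_-$, and we may assume $k_+\le k_-$.

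We claim that $k_0\le k_+$. Let $D$ be a chamber of $U_0$ and let $x\in D$. The finitely many chambers of $U_+$ have dense union in $U_+$, and $x\in\overline{U_+}$. Hence $x\in\overline C$ for some chamber $C\subseteq U_+$, and Lemma 2.1(a) gives $\operatorname{sv}(D)\preceq\operatorname{sv}(C)$. By Lemma 2.1(b), applied to $U_0$, two distinct chambers of $U_0$ have opposite signs in some coordinate. They cannot both satisfy this relation for the same $C$, which proves the claim.

By induction and Lemma 3.2, the number of cells is at most

$$P(k_0)+P(k_+)+P(k_-)\le 2P(k_+)+P(k_-)\le P(k).$$

The statement about networks follows from (2). ∎

A recursion of this kind is familiar from counting the subcubes of a subset of the Boolean cube [2]. For generic networks, cells correspond to such subcubes [12]. The inequality $k_0\le\min(k_+,k_-)$ takes the place of that correspondence for degenerate networks.

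**Theorem 3.3.** *Let $N$ be a network on $\mathbb R^n$ with one hidden layer and preactivations $\pm x_1,\dots,\pm x_n$. Then $R_2=2^n$ and $R_1=3^n$. Consequently,*

$$\tfrac13K^{\log_2 3}\le G_{12}(K)\le K^{\log_2 3}.$$

*Moreover, for every $1\le K\le 2^n$, there is an open convex set on which $N$ has exactly $K$ proper activation regions and $P(K)$ activation regions.*

*Proof.* The first statement is immediate. Taking $n=\lfloor\log_2K\rfloor$ gives the lower bound on $G_{12}(K)$, which is trivial for $K=1$.

For the last statement, let $\mathcal D$ consist of the sets $T\subseteq[n]$ with $\sum_{j\in T}2^{j-1}<K$. This family is closed under taking subsets. Let $z_T$ have entries $1$ on $T$ and $-n$ elsewhere, and put

$$U=\operatorname{conv}\{z_T:T\in\mathcal D\}-\mathbb R_{>0}^n.$$

Suppose that $x$ is coordinatewise smaller than a convex combination $\sum\lambda_Tz_T$. If $x_j\ge0$, then $\sum_{T\not\ni j}\lambda_T<1/(n+1)$. Hence some $T\in\mathcal D$ contains all such $j$, and $\{j:x_j\ge0\}\in\mathcal D$. Conversely, for $T\in\mathcal D$, every point with entries in $\{0,\frac12\}$ on $T$ and $-n-1$ elsewhere lies in $U$. Thus $U$ has $|\mathcal D|=K$ chambers and $\sum_{T\in\mathcal D}2^{|T|}=P(K)$ cells. ∎

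Theorem 3.1 also shows that listing the whole complex costs only polynomially more than listing its chambers.

**Corollary 3.4.** *For a rational network of encoding size $\langle N\rangle$, all sign vectors can be listed in time $R_2^{\log_2 3}\operatorname{poly}(\langle N\rangle)$.*

*Proof.* Extend sign vectors one neuron at a time and discard infeasible prefixes. There are at most $P(R_2)$ feasible prefixes of each length. Each test is a linear feasibility problem whose coefficients have polynomial size and can be computed in polynomial time [19, Section 6.1]. ∎

## 4 Activation regions: fixed dimension

The examples in Theorem 3.3 use about $\log_2K$ inputs. With a fixed number of inputs, the gap is much smaller.

**Theorem 4.1.** *Fix $n\ge1$. The maximum of $R_1$ over networks on $\mathbb R^n$ with $R_2\le K$ is*

$$\Theta\bigl(K(\log K)^{\lfloor (n-1)/2\rfloor}\bigr).$$

### 4.1 The upper bound

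By Lemma 2.1(c), each facet of the closure of a chamber is shared with exactly one other chamber. We call two such chambers *neighbors*.

**Lemma 4.2.** *Every nonempty set $\mathcal A$ of chambers has a member with at most $\log_2|\mathcal A|$ neighbors in $\mathcal A$.*

*Proof.* This is clear for $|\mathcal A|=1$. Otherwise, let $i$ be the first coordinate in which the sign vectors of $\mathcal A$ do not all agree. All members lie in one cell of $g_1,\dots,g_{i-1}$, which $g_i$ cuts along a hyperplane $H$. Each member has at most one facet in $H$, and hence at most one neighbor in $\mathcal A$ on the other side of $H$. Apply induction to the side containing fewer members. ∎

*Proof of the upper bound in Theorem 4.1.* Fix $i$ and consider the cells of $g_1,\dots,g_{i-1}$. Let $\mathcal T$ be the set of cells cut by $g_i$, and let $\mathcal A\subseteq\mathcal T$ be the chambers among them. Adding $g_i$ increases the number of cells by $2|\mathcal T|$ and the number of chambers by $|\mathcal A|$. By summing over $i$, it suffices to show

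$$|\mathcal T|=O\bigl(|\mathcal A|(1+\log K)^{\lfloor (n-1)/2\rfloor}\bigr). \tag{4}$$

Using Lemma 4.2 repeatedly, order $\mathcal A$ so that each member has at most $\log_2K$ later neighbors. For $C\in\mathcal A$, let $Q_C\supseteq\overline C$ be the polyhedron defined by only those facet inequalities of $\overline C$ that belong to later neighbors. Let $H_C$ be the hyperplane along which $g_i$ cuts $C$.

Let $D\in\mathcal T$. Every chamber whose closure contains $D$ is also cut by $g_i$. Assign $D$ to the first such chamber $C$, and choose $x_D\in D\cap H_C$. A facet of $\overline C$ containing $D$ is shared with another chamber whose closure contains $D$, and this chamber comes later than $C$. Thus the inequalities of $Q_C$ that are tight at $x_D$ correspond to *all* facets of $\overline C$ containing $D$. By Lemma 2.1(c), they determine $D$.

It follows that, for distinct cells $D$ assigned to $C$, the points $x_D$ lie in the relative interiors of distinct faces of $Q_C\cap H_C$. This polyhedron has dimension $n-1$ and is defined within $H_C$ by at most $\log_2K$ inequalities. The upper bound theorem now gives (4). ∎

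### 4.2 The lower bound

The following construction is a network version of the projected deformed cubes of Joswig and Ziegler [11]. For one input, it reduces to the usual sawtooth construction.

*Proof of the lower bound in Theorem 4.1.* An unused input changes neither count, so we may assume $n=2j+1$. Let $k=\lfloor\log_2K\rfloor\ge n$. For $u\in\mathbb R^k$ and $n\le i\le k$, denote the finite difference of order $2j$ by

$$(\Delta u)_i=\sum_{r=0}^{2j}(-1)^r\binom{2j}{r}u_{i-r}.$$

For $\varepsilon>0$, define functions $y_1,\dots,y_k$ on $\mathbb R^n$ by

$$y_i=x_i\quad(i\le n),\qquad y_{i+1}=\frac{(\Delta|y|)_i-1}{\varepsilon}\quad(n\le i<k),$$

where $|y|$ is taken coordinatewise. Both $y_i$ and $|y_i|$ are linear combinations of $\max(0,y_i)$ and $\max(0,-y_i)$. Hence there is a network whose $h$-th hidden layer has preactivations $\pm y_h,\dots,\pm y_{h+n-1}$, for $h\in[k-n+1]$. By Lemma 2.1(b), it satisfies $R_2\le2^k\le K$. Its activation patterns correspond to the sign vectors of $(y_1,\dots,y_k)$.

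We claim that, for small $\varepsilon$, every $\alpha\in\{-1,0,1\}^k$ with exactly $j$ zeros occurs. Let $S$ be the zero set of $\alpha$, choose $S\subseteq S'\subseteq[k]$ with $|S'|=2j$, and put

$$q(t)=\frac1{(2j)!}\prod_{a\in S}(t-a)^2.$$

Consider the following $k$ linear equations in $u\in\mathbb R^k$:

$$u_a=q(a)\quad(a\in S'),\qquad (\Delta u)_i=1+\varepsilon\alpha_{i+1}u_{i+1}\quad(n\le i<k),\qquad(\Delta u)_k=1.$$

For $\varepsilon=0$, they are solved by $u_t=q(t)$. The system is then nonsingular, because a homogeneous solution is given by a polynomial of degree less than $2j$ with $2j$ zeros. Thus, for small $\varepsilon>0$, there is a solution that vanishes on $S$ and is positive elsewhere. At the input with $x_t=\alpha_tu_t$ for $t\le n$, induction gives $y_t=\alpha_tu_t$ for all $t\le k$. This proves the claim.

One value of $\varepsilon$ works for the finitely many choices of $\alpha$. Therefore $R_1\ge\binom kj2^{k-j}=\Omega(K(\log K)^j)$. ∎

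## 5 Regions of the computed function

By the max-min representation theorem [17], a CPWL function with affine pieces $\ell_1,\dots,\ell_p$ can be written as

$$f=\max_{S\in\mathcal U}\min_{j\in S}\ell_j \tag{5}$$

for a nonempty family $\mathcal U$ of nonempty subsets of $[p]$. We may take $\mathcal U$ to be closed under supersets. Any function of this form satisfies

$$f(x)\ge t\iff\{j:\ell_j(x)\ge t\}\in\mathcal U,\qquad f(x)>t\iff\{j:\ell_j(x)>t\}\in\mathcal U. \tag{6}$$

Call a set $S\not\ni i$ *pivotal for $i$* if $S\notin\mathcal U$ and $S\cup\{i\}\in\mathcal U$. If $\ell_j(x)\ne\ell_i(x)$ for all $j\ne i$, then (6) gives

$$f(x)=\ell_i(x)\iff\{j:\ell_j(x)>\ell_i(x)\}\text{ is pivotal for }i. \tag{7}$$

### 5.1 Open versus closed connected regions

We combine Zanotti's arrangement of graphs [20] with the classical chain-counting bound on the edge boundary of a monotone family; compare O'Neil [16].

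**Theorem 5.1.** *Every ReLU network satisfies $R_3\le M(R_6)$. For every $K\ge1$, some network has $R_5=R_6=K$ and $R_3=R_4=M(K)$. Hence $G_{35}=G_{36}=G_{45}=G_{46}=M$.*

*Proof.* Consider the arrangement of the hyperplanes $t=\ell_i(x)$ in $\mathbb R^{n+1}$. By (6), the graph of $f$ is a union of cells of this arrangement. Since the graph is closed, the closures of these cells form a polyhedral complex with the graph as its union. Projection to $\mathbb R^n$ is injective on the graph, so it yields a complex as in the definition of $R_3$.

An $n$-dimensional cell of the graph lies in exactly one of the hyperplanes. By (7), its sign vector is specified by a pair $(i,S)$ with $S$ pivotal for $i$. To count these pairs, add the elements of $[p]$ to the empty set in uniformly random order. The set enters $\mathcal U$ exactly once. For a given pair, it enters by the step from $S$ to $S\cup\{i\}$ with probability

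$$\frac{|S|!\,(p-1-|S|)!}{p!}\ge\frac1{M(p)}.$$

Thus there are at most $M(p)$ pairs, and $R_3\le M(R_6)$.

Now let $r=\lfloor(K-1)/2\rfloor$, and let $f(x)$ be the $(r+1)$-st largest of $x_1,\dots,x_K$. Each $Z_i$ is a full-dimensional cone containing the origin, so $R_5=R_6=K$. If $x_j=x_i$ for some $j\ne i$, small perturbations of $x$ without ties give at least two different numbers of coordinates above $x_i$. Hence $x\notin Z_i^\circ$. Thus $Z_i^\circ$ is the disjoint union of $\binom{K-1}{r}$ open convex sets, and $R_4=M(K)$. The remaining statements follow from (1) and the monotonicity of $M$. ∎

### 5.2 Convex versus open connected regions

Theorem 5.1 gives $G_{34}(K)\le M(K)$, but its example has $R_3=R_4$. We show that the bound is nevertheless tight up to a constant factor.

**Theorem 5.2.** *For every sufficiently large $r$, there is a ReLU network with $R_4\le2r+50$ and $R_3\ge M(2r)$. Hence $G_{34}(K)=\Theta(M(K))$.*

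**Proof idea.** We start with a median of $2r$ numbers. Using 25 additional inputs and a random coloring, we open passages between its regions until all regions with the same affine function are joined. Another 25 inputs connect the regions of the first 25. A slice of the result is still the median, so many convex regions remain necessary.

**Lemma 5.3.** *Let $f$ be given by (5), with the coordinate functions $\ell_j(x)=x_j$. Let $\Gamma_i$ be the graph on the sets pivotal for $i$, where two sets are adjacent if they differ in one element. If $\Gamma_i$ is connected, then so is the interior of $\{f=x_i\}$.*

*Proof.* For $S$ pivotal for $i$, let $O_S$ be the open convex set on which $x_j>x_i$ for $j\in S$ and $x_j<x_i$ for $j\notin S\cup\{i\}$. By (7), the union of the sets $O_S$ is a dense subset of the interior in question. If $S$ and $S\cup\{j\}$ are both pivotal, dropping the condition on $x_j$ gives an open convex set containing both $O_S$ and $O_{S\cup\{j\}}$. By continuity, $f=x_i$ on this set. The interior therefore has a dense connected subset. ∎

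Let $X$ be a set of size $2r$. For $e\in X$, let $\Lambda_e$ be the graph on the subsets of $X\setminus\{e\}$ of sizes $r-1$ and $r$, with edges given by inclusion. This graph is connected. A coloring $c$ of the $r$-subsets of $X$ also colors $\Lambda_e$: a vertex $B$ receives $c(B\cup\{e\})$ if $|B|=r-1$, and $c(B)$ if $|B|=r$.

**Lemma 5.4.** *For sufficiently large $r$, there is a coloring $c$ with 25 colors such that every $\Lambda_e$ remains connected after its monochromatic edges are deleted.*

*Proof.* Choose the colors independently and uniformly. For fixed $e$, the vertex colors of $\Lambda_e$ are then independent. We write $+$ and $-$ for adding and removing an element.

Consider an edge $\{B,B+u\}$ of $\Lambda_e$. Both $B$ and $X\setminus(B\cup\{u,e\})$ have $r-1$ elements, so we can match them in pairs $(b,v)$. Each pair gives a path

$$B,\quad B+v,\quad B+v-b,\quad B+v-b+u,\quad B-b+u,\quad B+u.$$

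These $r-1$ paths have disjoint sets of inner vertices. Condition on the colors of the two endpoints. Each path then contains a monochromatic edge with probability at most $5/25$, independently of the other paths.

There are at most $4r^24^r$ choices of $e$ and an edge of $\Lambda_e$, and $4r^24^r5^{-(r-1)}<1$ for large $r$. Hence, for some coloring, the endpoints of every edge of every $\Lambda_e$ are joined by a path without monochromatic edges. ∎

*Proof of Theorem 5.2.* Take $c$ from Lemma 5.4. Let $E$ be the disjoint union of $X$, $Y=\{y_1,\dots,y_{25}\}$, and $W=\{w_1,\dots,w_{25}\}$. Let $\mathcal U$ consist of the sets $A\subseteq E$ satisfying both of the following conditions:

- (i) Either $|A\cap X|>r$, or $|A\cap X|=r$ and $y_{c(A\cap X)}\in A$.
- (ii) $A$ meets $\{y_a,w_a\}$ for every $a\in[25]$.

This family is closed under supersets. Let $f:\mathbb R^E\to\mathbb R$ be given by (5) with the coordinate functions. We check that $\Gamma_e$ is connected for every $e\in E$.

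For $e=w_a$, the pivotal sets are the subsets of $E\setminus\{y_a,w_a\}$ that satisfy (i) and the other 24 conditions in (ii). Each is joined to $E\setminus\{y_a,w_a\}$ by adding elements one at a time.

For $e=y_a$, removing $w_a$ from a pivotal set leaves it pivotal. The pivotal sets without $w_a$ are the sets $A\subseteq E\setminus\{y_a,w_a\}$ with $A\cup\{y_a\}\in\mathcal U$. Again, each is joined to $E\setminus\{y_a,w_a\}$.

For $e\in X$, adding elements of $W$ to a pivotal set leaves it pivotal, so it suffices to connect the pivotal sets $A\supseteq W$. Write $B=A\cap X$. A set $A\supseteq W$ with $e\notin A$ is pivotal exactly when

$$|B|=r-1\text{ and }y_{c(B\cup\{e\})}\in A,\qquad\text{or}\qquad |B|=r\text{ and }y_{c(B)}\notin A.$$

For each vertex $B$ of $\Lambda_e$, these sets form a subcube and are thus connected. If two adjacent vertices of $\Lambda_e$ have different colors, one choice of $A\cap Y$ works for both, so their subcubes are joined by an edge. By Lemma 5.4, $\Gamma_e$ is connected. Lemma 5.3 now gives $R_4\le|E|=2r+50$.

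It remains to bound $R_3$. For $e\in X$ and $B\subseteq X\setminus\{e\}$ with $|B|=r-1$, let $z_{e,B}$ have entry $0$ at $e$, entries $1$ on $B\cup Y\cup W$, and entries $-2$ elsewhere. By (7), $f=x_e$ near this point.

Suppose that $f$ is affine on a full-dimensional polyhedron containing $z_{e,B}$ and $z_{e',B'}$. Its affine function there must be both $x_e$ and $x_{e'}$, so $e=e'$. If $B\ne B'$, the midpoint of the two points has only $|B\cap B'|+1<r$ nonnegative coordinates in $X$. By (6), we have $f<0=x_e$ at the midpoint, a contradiction. Hence the $2r\binom{2r-1}{r-1}=M(2r)$ points require distinct convex regions. ∎

### 5.3 Closed connected versus affine regions

**Theorem 5.5.** *For $K\ge3$, we have $\varphi^{K-3}/K\le G_{56}(K)\le4K^2\varphi^K$.*

**Proof idea.** A component of $\{f=\ell_i\}$ may contain lower-dimensional parts that are difficult to describe directly. We pass to $\{f\ge\ell_i\}$ and $\{f\le\ell_i\}$, whose components can be charged to maximal feasible subsystems of a system of linear inequalities.

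We first bound the number of such subsystems by linear programming duality and the upper bound theorem. This auxiliary step is close to the description of minimal infeasible subsystems by Gleeson and Ryan [8] and to bounds on missing faces of polytopes [15]. We use the Fibonacci numbers $F_m$, which satisfy

$$\sum_a\binom{m-a}{a}=F_{m+1},\qquad \varphi^{m-1}\le F_{m+1}\le\varphi^m.$$

**Lemma 5.6.** *A system of $m$ inequalities $a_j^\top x\ge b_j$ has at most $1+2m\varphi^{m+1}$ inclusion-maximal feasible subsystems.*

*Proof.* By restricting to the span of the $a_j$, we may assume that there are $d\le m$ variables. We prove the bound $1+2d\varphi^{m+1}$ for all systems in $d$ variables by induction. The case $d=0$ is clear.

Choose $c\in\mathbb R^d$ outside the span of any fewer than $d$ of the $a_j$. Let $S$ be a maximal feasible subsystem with solution set $Q_S$. Every point of $Q_S$ satisfies exactly the inequalities in $S$, and hence determines $S$.

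Suppose that $c^\top x$ is bounded below on $Q_S$. A basic optimal dual solution, extended by zeros, is a vertex $y$ of

$$\Bigl\{y\in\mathbb R_{\ge0}^m:\sum_jy_ja_j=c\Bigr\}.$$

By the choice of $c$, its support indexes $d$ linearly independent vectors $a_j$. By complementary slackness, $y$ determines the optimal point and thus $S$. Adding the constraint $\sum_jy_j\le T$ for large $T$ preserves all vertices and gives a polytope with at most $m+1$ facets. By the upper bound theorem, at most $2F_{m+2}\le2\varphi^{m+1}$ subsystems are of this kind.

For all remaining $S$, the sets $Q_S$ meet a common hyperplane $c^\top x=-T$ with $T$ large. These $S$ are maximal feasible subsystems of the restriction to that hyperplane, and induction applies. ∎

*Proof of Theorem 5.5.* Let $p\le K$, fix $i$, and put $A=\{f\ge\ell_i\}$ and $B=\{f\le\ell_i\}$. These sets are subcomplexes of a common polyhedral subdivision, with $A\cup B=\mathbb R^n$ and $A\cap B=Z_i$. Since $H_1(\mathbb R^n)=0$, the Mayer–Vietoris sequence shows that $H_0(Z_i)\to H_0(A)\oplus H_0(B)$ is injective. Thus $Z_i$ has at most as many components as $A$ and $B$ together.

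Consider the system $\ell_j\ge\ell_i$ for $j\ne i$. Let $x\in A$, and let $S$ be the subsystem satisfied by $x$. By (6), the convex set $Q_S$ lies in $A$. It contains $x$, and it contains $Q_{S'}$ for every maximal feasible $S'\supseteq S$. Hence every component of $A$ contains the solution set of a maximal feasible subsystem. By Lemma 5.6, $A$ has at most $2K\varphi^K$ components. Applying the same argument to $-f$ bounds the components of $B$. Summing over $i$ gives $R_5\le4K^2\varphi^K$.

For the lower bound, let $m=K-1$, let $0\le a\le(m-1)/2$ be an integer, and put $d=m-1-2a$. As input space, take the real polynomials $q$ of degree at most $d$, and define

$$\ell_j(q)=(-1)^jq(j)-1\qquad(j\in[m]).$$

For nonempty $S\subseteq[m]$, the set $Q_S=\{q:\ell_j(q)\ge0\text{ for all }j\in S\}$ is nonempty exactly when the parity changes at most $d$ times along the increasing sequence of elements of $S$. Indeed, each change forces a root. Conversely, placing one root at each change and scaling satisfies all inequalities strictly, so $Q_S$ is then full-dimensional.

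Let $\mathcal S$ consist of the sets $[m]\setminus V$, where $V\subseteq\{2,\dots,m-1\}$ has $a$ elements, no two of them consecutive. Each $S\in\mathcal S$ has exactly $d$ parity changes, and adding any element creates two more. The polyhedra $Q_S$ with $S\in\mathcal S$ are therefore full-dimensional and pairwise disjoint. Their union is the zero set of

$$f=\min\Bigl(0,\ \max_{S\in\mathcal S}\min_{j\in S}\ell_j\Bigr).$$

This function has $R_6\le m+1=K$ and $R_5\ge|\mathcal S|=\binom{m-1-a}{a}$. These binomial coefficients sum to $F_m\ge\varphi^{K-3}$ over the at most $K$ choices of $a$. One choice therefore gives $R_5\ge\varphi^{K-3}/K$. ∎

## 6 Conclusion

We determined how far apart any two of the six region counts can be. Exactly one pair is polynomially related independently of the dimension, namely activation regions and proper activation regions, and the optimal exponent is $\log_2 3$. Thus any upper bound for proper activation regions extends to all activation patterns with a polynomial loss, and with a polylogarithmic loss in fixed dimension. For every other pair, the worst-case loss is exponential or unbounded.

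Several finer questions remain. What is the exact value of $G_{12}(K)$ when $K$ is not a power of two? Does $G_{34}(K)/M(K)$ tend to one? What is the correct polynomial factor in Theorem 5.5? Finally, Section 5 places no restriction on the architecture, and it would be interesting to know the optimal bases for networks of polynomial size and constant depth.
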